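\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\subhead}[1]{\smallskip\noindent\textit{#1.}\quad}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hmax}{h_{\max}}

\title{Separating Manifold Components by Tracking Uncovered Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neighborhood graph is useful for clustering when it keeps distinct components of the data apart. For the mutual-$k$-nearest-neighbor graph, Kinger, Dyballa and Zucker proved that this is governed by the ratio of the gap between two components to the fill distance of the sample. The longest part of their proof is a two-sided estimate of the fill distance, obtained from coverings, packings and a second-moment computation. We give a short, self-contained proof that uses none of these. We reveal the samples one at a time and follow the mass that they leave uncovered. Markov's inequality for this mass bounds the fill distance from above, and Markov's inequality for its shifted reciprocal bounds it from below. The threshold theorem follows with its original constants and failure probabilities, under fewer hypotheses.
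\end{abstract}

\section{Introduction}
\label{sec:intro}

A finite sample can hide the gap between two clusters. If the data lie on two disjoint manifolds, a nearest-neighbor graph will see the gap only when it is wide compared with the holes in the sample. \citet{kdz2026} made this precise for the mutual-$k$-nearest-neighbor ($k$NN) graph. They compare the \emph{offset} $\Delta$ between the components with the \emph{fill distance} $\hmax$, the radius of the largest hole. Up to explicit failure probabilities, no edge joins the components when $\Delta/\hmax$ is above one threshold, and some edge does when it is below another.

Most of the difficulty comes from the denominator. The fill distance is a random supremum over a continuum, and the theorem needs both of its tails. The usual approach is to discretize twice. A covering and a union bound exclude large holes. A packing produces disjoint balls, and estimates of the mean and covariances of their emptiness indicators show that one of them is empty.

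In this paper we avoid discretizing. Place a ball of radius $u$ around each sample in turn, and let $V_j$ be the mass still uncovered after $j$ steps. If every ball has mass at least $q$, each step multiplies the expectation of $V_j$ by at most $1-q$. If every ball has mass at most $p$, each step multiplies the expectation of $1/(V_j+p)$ by at most $1+p$. These two facts come from the same identity, and they give the two tails.

This has two consequences. First, the threshold theorem (\S\ref{sec:criterion}) follows from one short lemma and the generating function of the binomial law, with Markov's inequality as the only tail bound (App.~\ref{app:proof}). Second, several of its side conditions disappear (Rem.~\ref{rem:compare}). The proof also gives a failure probability for bridging that does not deteriorate as the gap closes (Cor.~\ref{cor:uniform}).

\section{Background}
\label{sec:background}

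\textit{Neighborhood graphs and fill distance.} \citet{brito1997} studied the connectivity of mutual-$k$NN graphs with $k$ of order $\log n$. \citet{maier2009} gave finite-sample guarantees, isolating clusters by bounding the largest $k$NN radius. The only earlier proof we know of the fill-normalized threshold is that of \citet{kdz2026}, whose treatment of coverage follows \citet{niyogi2008}. In general metric spaces, two-sided fill-distance bounds were obtained through coverings and packings by \citet{reznikov2015} and \citet{penrose2021}, and \citet{aldous2021} bounded the variance of the corresponding cover time.

\textit{Uncovered mass and drift.} Uncovered mass, or vacancy, is a basic object in the theory of coverage processes \citep{hall1988}. Computing its mean by Fubini's theorem goes back to \citet{robbins1944}, and passing from small vacancy to a cover by enlarged sets goes back to \citet{rogers1957}. Our upper tail is this classical argument. It can also be read as the multiplicative drift bound \citep{doerr2012,doerr2013}. Our lower tail belongs to the potential-function method of the same literature. Its closest relatives are the lower bound on expected hitting times under bounded steps of \citet[Thm.~3.7]{doerr2018} and the tail bounds of \citet{lehre2013}. We have not seen the potential $1/(V_j+p)$ applied to the fill distance before. None of these results is used as a black box below.

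\section{Geometric Separation Threshold}
\label{sec:criterion}

Write $\Ball(x,r)$ for the closed ball of radius $r$ about $x$. The resolution of a sample is measured as follows.

\begin{definition}[Fill distance]
The \emph{fill distance} of a nonempty finite subset $S$ of a compact metric space $\M$ is $\sup_{x\in\M}\operatorname{dist}(x,S)$.
\end{definition}

Samples carry distinct integer labels, fixed in advance. Each sample ranks all the others by increasing distance, breaking ties in favor of the smaller label. The \emph{mutual-$k$NN graph} joins two samples when each ranks the other among its first $k$. A \emph{cross edge} is an edge between samples from different components.

\subsection{The threshold theorem}

The following is Theorem~1 of \citet{kdz2026}, stated with only the hypotheses that our proof uses.

\begin{theorem}[Separation threshold for the mutual-$k$NN graph]
\label{thm:main}
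Let $\M_1,\M_2\subset\mathbb R^D$ be disjoint compact sets at distance $\Delta$, carrying Borel probability measures $\mu_1,\mu_2$. Suppose that, for some $d\ge1$, $r_*>0$ and $0<\underline c\le\overline c<\infty$,
\begin{equation}
\label{eq:mass}
\underline c\,r^d\le\mu_i(\Ball(x,r))\le\overline c\,r^d
\qquad(x\in\M_i,\ 0<r\le r_*).
\end{equation}

\subhead{Sampling and graph}
Let $S_1,S_2$ be independent, where $S_i$ consists of $n_i$ independent draws from $\mu_i$. Let $\hmax$ be the larger of the fill distances of $S_1$ in $\M_1$ and $S_2$ in $\M_2$. Given $\delta,\varepsilon\in(0,1)$ and $A\ge3/\varepsilon^2$, put
\[
n=n_1+n_2,\quad m=\min\{n_1,n_2\},\quad
L=\log\frac{4n}{\delta},\quad \ell=\log\frac m\delta,\quad
R_n=\frac L\ell,\quad k=\lceil AL\rceil .
\]
Let $G$ be the mutual-$k$NN graph on $S_1\cup S_2$, and assume
\begin{equation}
\label{eq:scale}
r_k:=\left(\frac{2k}{(1-\varepsilon)\underline c\,m}\right)^{1/d}\le r_*,
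\qquad
4\ell\le\delta^{3/2}\sqrt m .
\end{equation}

\subhead{Threshold statement}
For $a\in(0,1/8)$, put $B=1+2a$, $\gamma=\log(4/e)-1/A$, and
\[
\overline C=\left(\frac{12AR_n\,\overline c}{(1-\varepsilon)\underline c}\right)^{1/d},
\qquad
\underline C=\left(\frac{AR_n\,\underline c}{2^{d+4}\,\overline c\,B^d}\right)^{1/d}.
\]
\begin{enumerate}
\item[(i)] $\Prob\bigl(\Delta>\overline C\hmax\text{ and $G$ has a cross edge}\bigr)\le 3\delta/8$.
\item[(ii)] If $\max\{n_1,n_2\}\le2m$, then
\[
\Prob\bigl(\Delta<\underline C\hmax\text{ and $G$ has no cross edge}\bigr)
\le\frac\delta4+2e^{-\underline c\,a^dm\Delta^d}+e^{-\gamma k}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
The offset is not random. In each part we therefore compare it with a fixed length, and find that one of the two events in question is unlikely by itself. The complete proof is in App.~\ref{app:proof}.

\emph{Step 1: follow the uncovered mass.} For $N$ samples and $u$-balls of mass between $q$ and $p$, the fill distance exceeds $2u$ with probability at most $e^{-Nq}/q$. It is at most $u$ with probability at most $pe^{Np}$.

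\emph{Step 2: separation, proving (i).} If $\Delta\le r_k$, a large ratio needs a fill distance that Step~1 shows to be improbably small. If $\Delta>r_k$, a cross edge needs a sample with fewer than $k$ neighbors in a ball where at least $3k/2$ are expected.

\emph{Step 3: bridging, proving (ii).} If $\Delta$ is large, a small ratio needs a fill distance that Step~1 shows to be improbably large. Otherwise the closest cross pair is likely to be short, with fewer than $k$ competitors at each end, and is then an edge.

\smallskip
The main departure from \citet{kdz2026} is Step~1. The neighbor count in Step~2 is standard. The closest-pair argument in Step~3 is theirs, and so is the deterministic case distinction, which they use for (ii) and we use for both parts.

\begin{remark}[Relation to the original statement]
\label{rem:compare}
The thresholds and failure probabilities are exactly those of \citet{kdz2026}, and their hypotheses imply ours. The first condition in \eqref{eq:scale} is one of theirs. The second follows from their requirement $\sqrt{n_i}\ge2^{d+1}\delta^{-3/2}\log(n_i/\delta)$, because $d\ge1$. We do not assume their remaining scale conditions, including $B\Delta\le r_*$ in (ii). As they observe, the manifold assumptions matter only through \eqref{eq:mass}.
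\end{remark}

\section{Discussion}
\label{sec:discussion}

The original proof passes through five lemmas and three propositions. Following the uncovered mass removes the two maximal separated sets, the bounds on their sizes, the union bound over the covering, and the whole second-moment argument for empty balls. Since no packing is built, balls of different radii are never compared. This is why the factor $2^d$ leaves the sample-size condition.

Lemma~\ref{lem:fill} loses little for its brevity. On $K$ equally likely points at mutual distance $1$, take $u=1/3$ and $p=q=1/K$. After $N=K(\log K+x)$ draws, the lemma says that some point is missing with probability at most $e^{-x}$, and that none is missing with probability at most $e^{x}$. This recovers the location and the order of the width of the coupon collector's transition.

Two limitations of the original theorem remain. It says nothing about ratios between $\underline C$ and $\overline C$, and it does not address connectivity within a component.

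\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Notation and elementary bounds}

Since $A>3$ and $L>\log8>2$, we have $AL>6$. Also $\underline c\,r_k^d\le1$ by \eqref{eq:mass} and \eqref{eq:scale}. Hence
\[
AL\le k\le\tfrac32AL,\qquad m\ge2k\ge14,\qquad 1<\ell\le L\le k.
\]
For a sample $z\in S_i$ with a given label, let $Q(z;r)$ count the other samples of $S_i$ in $\Ball(z,r)$. Given $z$, this count is binomial with mean $\lambda=(n_i-1)\mu_i(\Ball(z,r))$, so
\begin{equation}
\label{eq:pgf}
\E\bigl[s^{Q(z;r)}\mid z\bigr]
=\Bigl(1+\frac{(s-1)\lambda}{n_i-1}\Bigr)^{n_i-1}
\le e^{(s-1)\lambda}\qquad(s>0).
\end{equation}

\subsection{The uncovered mass}

\begin{lemma}[Both tails of the fill distance]
\label{lem:fill}
Let $h$ be the fill distance of $N$ independent samples $X_1,\dots,X_N$ from a Borel probability measure $\mu$ on a compact metric space, and let $u,p,q>0$.
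\begin{enumerate}
\item[(a)] If $\mu(\Ball(x,u))\ge q$ for every $x$, then $\Prob(h>2u)\le e^{-Nq}/q$.
\item[(b)] If $\mu(\Ball(x,u))\le p$ for every $x$, then $\Prob(h\le u)\le pe^{Np}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_j$ be the complement of $\Ball(X_1,u)\cup\dots\cup\Ball(X_j,u)$, and let $V_j=\mu(U_j)$, so that $V_0=1$. Write $\E_j$ for expectation given $X_1,\dots,X_j$. A point $x\in U_j$ is covered at the next step exactly when $X_{j+1}\in\Ball(x,u)$. By Fubini's theorem,
\begin{equation}
\label{eq:drift}
\E_j[V_j-V_{j+1}]=\int_{U_j}\mu(\Ball(x,u))\,d\mu(x).
\end{equation}

(a) The integral is at least $qV_j$, so $\E V_N\le(1-q)^N\le e^{-Nq}$. If $h>2u$, some $x$ is farther than $2u$ from every sample. Then $\Ball(x,u)\subseteq U_N$, so $V_N\ge q$. Apply Markov's inequality.

(b) The integral is at most $pV_j$. Moreover $V_{j+1}+p\ge V_j$, because one ball covers mass at most $p$. When $V_j>0$, it follows that
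\[
\E_j\!\left[\frac{V_j+p}{V_{j+1}+p}\right]
=1+\E_j\!\left[\frac{V_j-V_{j+1}}{V_{j+1}+p}\right]
\le1+\frac{\E_j[V_j-V_{j+1}]}{V_j}
\le1+p .
\]
When $V_j=0$, the left side is $1$. By induction, $\E[1/(V_N+p)]\le(1+p)^{N-1}\le e^{Np}$. If $h\le u$, then $V_N=0$, so $1/(V_N+p)=1/p$. Apply Markov's inequality.
\end{proof}

\subsection{Absence of cross edges}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Case $\Delta\le r_k$.} Put $u=r_k/\overline C\le r_*$. The event $\Delta>\overline C\hmax$ forces $\hmax\le u$. Balls of radius $u$ have mass at most
\[
\overline c\,u^d=\frac{k\ell}{6ALm}\le\frac{\ell}{4m}.
\]
Apply Lemma~\ref{lem:fill}(b) with $p=\ell/(4m)$ to a component with $m$ samples. By \eqref{eq:scale},
\[
\Prob(\hmax\le u)\le\frac{\ell}{4m}\Bigl(\frac m\delta\Bigr)^{1/4}
\le\frac{\delta^{5/4}}{16\,m^{1/4}}\le\frac\delta{16}.
\]

\emph{Case $\Delta>r_k$.} Every cross pair is now farther apart than $r_k$, so an endpoint $z$ of a cross edge has $Q(z;r_k)<k$. For any fixed sample, this count has conditional mean
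\[
\lambda\ge\frac{m-1}{m}\cdot\frac{2k}{1-\varepsilon}\ge\tfrac32(1+\varepsilon)k.
\]
Use Markov's inequality and \eqref{eq:pgf} with $s=1/2$. Since $\log2<3/4$ and $\varepsilon k\ge3L$,
\[
\Prob\bigl(Q(z;r_k)<k\bigr)\le2^ke^{-3(1+\varepsilon)k/4}\le e^{-3\varepsilon k/4}\le e^{-L}=\frac{\delta}{4n}.
\]
Summing over the $n$ samples, a cross edge exists with probability at most $\delta/4$.
\end{proof}

\subsection{Existence of a cross edge}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Define $u$ by $\underline c\,u^d=2\ell/m$, and put $\Delta_0=2\underline C u$ and $t=B\Delta_0$. Substituting the value of $\underline C$ gives
\begin{equation}
\label{eq:t}
\overline c\,t^d=\frac{AL}{8m}.
\end{equation}
Since $\ell\le k$ and $AL\le k$, both $u$ and $t$ are at most $r_k\le r_*$.

\emph{Case $\Delta\ge\Delta_0$.} The event $\Delta<\underline C\hmax$ forces $\hmax>2u$. Lemma~\ref{lem:fill}(a), applied to each component with $q=2\ell/m$, gives
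\[
\Prob(\hmax>2u)\le\frac{2e^{-mq}}{q}=\frac{\delta^2}{m\ell}\le\frac\delta4 .
\]

\emph{Case $\Delta<\Delta_0$.} Choose $x_1\in\M_1$ and $x_2\in\M_2$ at distance $\Delta$. As $a\Delta_0\le t$, the bound \eqref{eq:mass} shows that $S_i$ misses $\Ball(x_i,a\Delta_0)$ for some $i$ with probability at most
\begin{equation}
\label{eq:caps}
2e^{-\underline c\,a^dm\Delta_0^d}\le2e^{-\underline c\,a^dm\Delta^d}.
\end{equation}
By \eqref{eq:t} and $n_i\le2m$, each count $Q(z;t)$ has conditional mean $\lambda\le k/4$. Use Markov's inequality and \eqref{eq:pgf} with $s=4$. Since $n\le e^L\le e^{k/A}$,
\[
\Prob\bigl(Q(z;t)\ge k\text{ for some sample }z\bigr)\le n\,4^{-k}e^{3k/4}\le e^{-\gamma k}.
\]

It remains to find a cross edge when neither of these events occurs. Among the closest pairs in $S_1\times S_2$, take $(x,y)$ with the least sum of labels. Both balls are occupied, so $\|x-y\|\le\Delta+2a\Delta_0\le t$. By the choice of the pair, $x$ ranks no point of $S_2$ ahead of $y$. The points of $S_1$ that it ranks ahead of $y$ lie in $\Ball(x,t)$, so there are at most $Q(x;t)<k$ of them. Thus $x$ ranks $y$ among its first $k$. By symmetry $y$ ranks $x$ among its first $k$, and $\{x,y\}$ is a cross edge.
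\end{proof}

\subsection{A consequence of the proof}

The bound in Theorem~\ref{thm:main}(ii) exceeds $1$ for very small $\Delta$. The proof gives one that does not depend on $\Delta$.

\begin{corollary}[Failure probabilities uniform in the offset]
\label{cor:uniform}
In Theorem~\ref{thm:main}, the probability in (i) is at most $\delta/4$, and the probability in (ii) is at most
\[
\max\left\{\frac\delta4,\ 2\Bigl(\frac{\delta}{4n}\Bigr)^{\kappa}+e^{-\gamma k}\right\},
\qquad
\kappa=\frac{A\,\underline c\,a^d}{8\,\overline c\,B^d}.
\]
\end{corollary}

\begin{proof}
In each part only one of the two cases applies. In (ii), keep the left side of \eqref{eq:caps} and note that $\underline c\,a^dm\Delta_0^d=\kappa L$ by \eqref{eq:t}.
\end{proof}

\end{document}
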